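\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\dlip}{d_{\mathrm{Lip}}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\Qn}{\tilde{\Q}_{(n)}}
\newcommand{\Qnm}{\tilde{\Q}_{(n,m)}}

\title{Sorting instead of chaining:\\ A short proof of the sample complexity of\\
hierarchical integral probability metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
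\maketitle

\begin{abstract}
The law of a random probability is often known only through samples. Catalano and
Lavenant showed that empirical estimators of such a law converge at a polynomial rate
in their hierarchical integral probability metric. We give a proof that needs neither
chaining nor covering numbers. Its key step is a deterministic inequality, obtained by
adding two rearrangement inequalities, which reduces the hierarchical part of the
problem to the maximum of a random walk. The resulting bound is also sharper, and has
the optimal order in both sample sizes in every dimension. We then revisit the
companion result on the Wasserstein over Wasserstein distance: we shorten the proof of
its lower bound, and we correct its upper bound, which fails in dimension two and higher.
\end{abstract}

\section{Introduction}

This paper concerns the estimation of a law $\Q$ on the space of probabilities over a
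bounded set $\X\subset\R^d$. The data come in two layers: $n$ probabilities are drawn
from $\Q$, and $m$ points are drawn from each of them. \citet{CL} showed that the
Wasserstein over Wasserstein distance is poorly suited to this setting, and introduced
the hierarchical integral probability metric (HIPM) $\dlip$ as a replacement. Their main
result (Theorem~4.4, together with its one-layer version, Theorem~4.3) bounds the mean
error of the empirical estimator in $\dlip$ by a constant times
\begin{equation}\label{eq:CL}
\begin{cases}
n^{-1/2}+m^{-1/2} & \text{if } d=1,\\
n^{-1/2}\log n+m^{-1/2}\log m & \text{if } d=2,\\
n^{-1/d}+m^{-1/d} & \text{if } d\ge3.
\end{cases}
\end{equation}

The difficulty is that $\dlip$ is a supremum over two Lipschitz functions at once, an
inner one $f$ on $\X$ and an outer one $g$ on $\R$. The classical contraction principle
\citep{LT} removes a fixed $g$, but not a supremum over $g$. The original proof
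therefore covers both classes through the entropy estimates of \citet{KT}, multiplies
the covers, and applies Dudley's entropy integral. For the second layer it imports a
theorem on empirical Wasserstein rates.

Similar double suprema arise in learning theory \citep{Maurer,GRS,CR} and for max-sliced
Wasserstein distances \citep{Boedihardjo,BM}, where they are also treated by chaining.
The closest results to ours are Proposition~2 of \citet{CR} and Lemma~2.5 of
\citet{Boedihardjo}. Up to universal constants, they remove the supremum over $g$ at an
additive cost of parametric order. Both combine entropy estimates with Talagrand's
majorizing measure theorem, and the first also uses the Bednorz--Lata{\l}a theorem.

We prove an inequality of this type in a few lines, with leading constant one. If $g$ is
$1$-Lipschitz, then $x+g(x)$ and $x-g(x)$ are nondecreasing, so both commute with
sorting. Together with the Sudakov--Fernique comparison, this lets us evaluate $g$ on
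sorted vectors only, where summation by parts disposes of it. We have not found this
argument in the literature. What remains is linear in $f$, and is bounded by a second
moment computation that we take from \citet{BL} and reproduce in full. The second layer
needs only the variance of a sample mean.

Our contributions are thus i) an elementary contraction inequality that is uniform in the
contraction (Lemma~\ref{lem:sort}); ii) a short proof of \eqref{eq:CL}, which also
improves the term in $m$ to $m^{-1/2}$ for all $d$ and the factor $\log n$ to
$\sqrt{\log n}$ (Theorem~\ref{th:main}); iii) a short proof and a correction of the
companion Theorem~4.1 of \citet{CL} (Theorem~\ref{th:wow}). The third is independent of
the first two. All proofs are in Appendix~\ref{app}.

\section{Background and main definitions}

Throughout, $\X$ is a bounded Borel subset of $\R^d$ with at least two points, $|\cdot|$
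is the Euclidean norm, and $\PP(\X)$ is the set of Borel probabilities on $\X$. We keep
the notation of \citet{CL}: $P(f)=\int f\,\mathrm{d}P$, random measures carry a tilde,
and $\mathcal{L}$ denotes the law. The positive constants $C_d,c_d$ depend only on $d$
and may change from line to line.

The Wasserstein distance $\W$ between two probabilities is the infimum, over their
couplings, of the mean distance between the two coordinates. By Kantorovich--Rubinstein
duality \citep[Remark~6.5]{Villani}, $\W(P_1,P_2)$ is also the supremum of
$P_1(f)-P_2(f)$ over $1$-Lipschitz $f$.

\begin{definition}
Let $\Q_1,\Q_2\in\PP(\PP(\X))$ and $\tilde P_i\sim\Q_i$. The Lipschitz HIPM is
\[
\dlip(\Q_1,\Q_2)=\sup_{f\ 1\text{-Lipschitz}}
\W\big(\mathcal{L}(\tilde P_1(f)),\mathcal{L}(\tilde P_2(f))\big).
\]
The Wasserstein over Wasserstein distance $\W_\W(\Q_1,\Q_2)$ is the infimum of
$\E\,\W(\tilde P_1,\tilde P_2)$ over all couplings of $\Q_1$ and $\Q_2$.
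\end{definition}

Both distances scale linearly under dilations of $\X$, so for upper bounds we may assume
$\diam(\X)=1$. Put
\[
\F=\{f:\X\to[0,1]\ \ 1\text{-Lipschitz}\},\qquad
\G=\{g:\R\to\R\ \ 1\text{-Lipschitz},\ g(0)=0\}.
\]
Adding a constant to $f$ translates both laws in the definition of $\dlip$ by the same
amount. Hence, when $\diam(\X)=1$, we may restrict to $f\in\F$, and duality on $\R$ gives
\begin{equation}\label{eq:dual}
\dlip(\Q_1,\Q_2)=\sup_{f\in\F,\,g\in\G}
\big\{\E\,g(\tilde P_1(f))-\E\,g(\tilde P_2(f))\big\}.
\end{equation}
All suprema below can be restricted to countable dense subsets, and so are measurable.

We use three textbook inequalities. For $t\in\R^n$, let $t^*$ be the vector with the same
entries in nondecreasing order.
\begin{enumerate}
\item \emph{Rearrangement.} For $a,b\in\R^n$, $\langle a,b\rangle\le\langle a^*,b^*\rangle$.
\item \emph{Sudakov--Fernique} \citep[Theorem~7.2.11]{Vershynin}. If two centered Gaussian
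processes satisfy $\E(U_a-U_b)^2\le\E(V_a-V_b)^2$ for all indices $a,b$, then
$\E\sup_aU_a\le\E\sup_aV_a$.
\item \emph{Doob.} The partial sums $S_1,\dots,S_n$ of $n$ independent standard Gaussian
variables satisfy $\E\max_kS_k^2\le4n$.
\end{enumerate}

Section~\ref{sec:wow} also involves the Dirichlet process
$\tilde P\sim\mathrm{DP}(\alpha,P_0)$, through one standard property
\citep[Section~4.1]{GV}. If $A_0,\dots,A_N$ is a Borel partition of $\X$ with all
$P_0(A_j)>0$, then $(\tilde P(A_j))_j$ has the Dirichlet distribution with parameters
$(\alpha P_0(A_j))_j$, and is independent of the family of conditional probabilities
$(\tilde P(\cdot\mid A_j))_j$.

\section{Sample complexity of the HIPM}

Let $\xi=(\xi_1,\dots,\xi_n)$ be a standard Gaussian vector, and write
$g(t)=(g(t_1),\dots,g(t_n))$. The first lemma removes the outer function from
\eqref{eq:dual}.

\begin{lemma}\label{lem:sort}
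For every nonempty $T\subset[0,1]^n$,
\[
\E\sup_{t\in T,\,g\in\G}\langle\xi,g(t)\rangle
\le\E\sup_{t\in T}\langle\xi,t\rangle+2\sqrt n.
\]
\end{lemma}

The second lemma handles the inner function. It is the smoothing argument of \citet{BL},
phrased for signed measures. Let $e_k(x)=e^{\mathrm{i}\langle k,x\rangle}$ and
\[
r_d(n)=\begin{cases}
n^{-1/2} & \text{if } d=1,\\
n^{-1/2}\sqrt{1+\log n} & \text{if } d=2,\\
n^{-1/d} & \text{if } d\ge3.
\end{cases}
\]

\begin{lemma}\label{lem:fourier}
Let $\diam(\X)=1$. If a random signed measure $\tilde\sigma$ on $\X$ satisfies
$\E|\tilde\sigma|(\X)\le2$ and $\E|\tilde\sigma(e_k)|^2\le1/n$ for all $k\in\Z^d$, then
$\E\sup_{f\in\F}\tilde\sigma(f)\le C_d\,r_d(n)$.
\end{lemma}

To define the estimators, draw $\tilde P_i\sim\Q$ and then $X^{(i)}_1,\dots,X^{(i)}_m$
i.i.d.\ from $\tilde P_i$, independently for $i=1,\dots,n$. Set
\[
\Qn=\frac1n\sum_{i=1}^n\delta_{\tilde P_i},\qquad
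\tilde P_{i,(m)}=\frac1m\sum_{j=1}^m\delta_{X^{(i)}_j},\qquad
\Qnm=\frac1n\sum_{i=1}^n\delta_{\tilde P_{i,(m)}}.
\]

\begin{theorem}\label{th:main}
For every $\Q\in\PP(\PP(\X))$ and all $n,m\ge1$,
\begin{align}
\E\,\dlip(\Qn,\Q)&\le\diam(\X)\,C_d\,r_d(n),\label{eq:one}\\
\E\,\dlip(\Qnm,\Q)&\le\diam(\X)\Big(C_d\,r_d(n)+\frac1{2\sqrt m}\Big).\label{eq:two}
\end{align}
\end{theorem}

This contains Theorems~4.3 and~4.4 of \citet{CL}. A dimension-free term $m^{-1/2}$ was
obtained by \citet[Theorem~3.7]{Akbari} for a related distance, which averages over $f$
instead of maximizing.

Neither term in \eqref{eq:two} can be improved in order on $\X=[0,1]^d$. If $\Q$ is the
law of $\delta_X$ with $X$ uniform, the error dominates the Wasserstein distance between
the uniform law and the empirical measure of $n$ uniform points, whose mean has order
$r_d(n)$ \citep{Dudley,AKT}. If $\Q=\delta_P$ with $P$ uniform on two points at distance
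one, the mean error is at least $\E|B/m-1/2|\asymp m^{-1/2}$, where
$B\sim\mathrm{Bin}(m,1/2)$.

\section{Sample complexity of Wasserstein over Wasserstein}\label{sec:wow}

The interest of Theorem~\ref{th:main} lies in the contrast with $\W_\W$. Theorem~4.1 of
\citet{CL} makes two assertions about $\E\,\W_\W(\Qn,\Q)$. The first is that it is
$O(\log\log n/\log n)$ uniformly in $\Q$. The second is that it decays more slowly than
any power of $n$ for a Dirichlet process whose base measure has a support with nonempty
interior.

\begin{theorem}\label{th:wow}
\leavevmode
\begin{enumerate}
\item[(a)] For every $\Q$ and $n\ge16$,
$\E\,\W_\W(\Qn,\Q)\le C_d\diam(\X)(\log n)^{-1/d}$.
\item[(b)] Let $\Q=\mathrm{DP}(\alpha,P_0)$, where $\alpha>0$ and $P_0$ has infinite
support. For each $\gamma>0$ there is $c=c(\gamma,\alpha,P_0)>0$ such that
$\W_\W(\Qn,\Q)\ge c\,n^{-\gamma}$ for all $n\ge1$ and every sample.
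\item[(c)] Let $\X=[0,1]^d$. For each $n\ge2$ there is $\Q$ such that
$\W_\W(\Qn,\Q)\ge c_d(\log n)^{-1/d}$ for every sample.
\end{enumerate}
\end{theorem}

Part (b) gives the second assertion under a weaker hypothesis, and part (a) gives the
first when $d=1$. For $d\ge2$, part (c) shows that the first assertion is false, and that
(a) is its sharp replacement. The gap is in Step~3 of the original proof, where rounding
the masses of $A$ atoms to multiples of $1/B$ is taken to cost at most $1/B$ in total
variation. For the uniform law on $A\gg B$ atoms the cost is of order one. The exponent
$1/d$ agrees with known estimates of the size of Wasserstein spaces \citep{Kloeckner,BB}.

\section*{Limitations}

Sorting uses the order of the real line, so the proof of Lemma~\ref{lem:sort} does not
cover outer functions of several variables, which the methods of \citet{CR} and
\citet{Boedihardjo} do. It also relies on Gaussian comparison, and does not give the
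Rademacher inequality of \citet{CR}. As in the original theorems, $\X$ is assumed
bounded. Finally, Theorem~\ref{th:wow} determines the worst-case rate for $\W_\W$, but
not the exact rate for a fixed Dirichlet process.

\appendix
\section{Proofs}\label{app}

\subsection*{Proof of Lemma~\ref{lem:sort}}

\emph{Step 1: sorting.} Let $s,t\in T$ and $g,h\in\G$. The maps $x\mapsto x\pm g(x)$ are
nondecreasing, so $(t\pm g(t))^*=t^*\pm g(t^*)$, and likewise for $s$ and $h$. By the
rearrangement inequality,
\begin{align*}
\langle t+g(t),\,s-h(s)\rangle&\le\langle t^*+g(t^*),\,s^*-h(s^*)\rangle,\\
\langle t-g(t),\,s+h(s)\rangle&\le\langle t^*-g(t^*),\,s^*+h(s^*)\rangle.
\end{align*}
In the sum of the two lines the mixed terms cancel:
\[
2\langle t,s\rangle-2\langle g(t),h(s)\rangle
\le2\langle t^*,s^*\rangle-2\langle g(t^*),h(s^*)\rangle.
\]
Add to both sides $|g(t)|^2+|h(s)|^2-|t|^2-|s|^2$, which does not change when $t$ and $s$
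are sorted. This gives
\begin{equation}\label{eq:key}
|g(t)-h(s)|^2-|t-s|^2\le|g(t^*)-h(s^*)|^2-|t^*-s^*|^2\le|g(t^*)-h(s^*)|^2.
\end{equation}

\emph{Step 2: comparison with a random walk.} Let $\xi'$ be an independent copy of $\xi$.
By \eqref{eq:key}, the Sudakov--Fernique inequality applies to
$U_{t,g}=\langle\xi,g(t)\rangle$ and $V_{t,g}=\langle\xi,t\rangle+\langle\xi',g(t^*)\rangle$.
Thus
\[
\E\sup_{t,g}\langle\xi,g(t)\rangle
\le\E\sup_t\langle\xi,t\rangle+\E\sup_{t,g}\langle\xi',g(t^*)\rangle.
\]
With $S_k=\xi'_k+\dots+\xi'_n$ and $t_0^*=0$, summation by parts gives
\[
\langle\xi',g(t^*)\rangle=\sum_{k=1}^n\big(g(t_k^*)-g(t_{k-1}^*)\big)S_k
\le\sum_{k=1}^n(t_k^*-t_{k-1}^*)\,|S_k|\le\max_k|S_k|.
\]
By Doob's inequality, $\E\max_k|S_k|\le2\sqrt n$. \qed

\subsection*{Proof of Lemma~\ref{lem:fourier}}

Extend each $f\in\F$ to $\R^d$ by
$x\mapsto\min\{1,\inf_{y\in\X,\,k\in\Z^d}(f(y)+|x-y-2\pi k|)\}$. This function is
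$2\pi\Z^d$-periodic, $1$-Lipschitz and $[0,1]$-valued, and it agrees with $f$ on $\X$
because $\diam(\X)=1$. By Parseval's identity for $f$ and $\nabla f$, its Fourier
coefficients satisfy $\sum_k(1+|k|^2)|\hat f_k|^2\le2$.

Let $\epsilon=n^{-1/d}$ and let $Z$ be a standard Gaussian vector in $\R^d$. The function
$\E f(\cdot+\epsilon Z)=\sum_k\hat f_k\,e^{-\epsilon^2|k|^2/2}e_k$ is uniformly within
$\epsilon\sqrt d$ of $f$. By Cauchy--Schwarz,
\[
\tilde\sigma(f)\le\epsilon\sqrt d\,|\tilde\sigma|(\X)
+\Big(2\sum_{k\in\Z^d}a_k|\tilde\sigma(e_k)|^2\Big)^{1/2},
\qquad a_k=\frac{e^{-\epsilon^2|k|^2}}{1+|k|^2}.
\]
The right side does not depend on $f$. By Jensen's inequality its mean is at most
$2\epsilon\sqrt d+(\frac2n\sum_ka_k)^{1/2}$, and $\epsilon\le r_d(n)$. Finally, at most
$C_d\ell^{d-1}$ frequencies have $\max_j|k_j|=\ell\ge1$, and
$e^{-u^2}\le\min\{1,C_du^{-d}\}$ for $u>0$. Hence
\[
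\sum_ka_k\le1+C_d\sum_{1\le\ell\le1/\epsilon}\ell^{d-3}
+C_d\,\epsilon^{-d}\sum_{\ell>1/\epsilon}\ell^{-3}\le C_d\,n\,r_d(n)^2,
\]
since $n\,r_d(n)^2$ equals $1$, $1+2\log(1/\epsilon)$ and $\epsilon^{2-d}$ for $d=1$,
$d=2$ and $d\ge3$ respectively. \qed

\subsection*{Proof of Theorem~\ref{th:main}}

We may assume $\diam(\X)=1$.

\emph{Step 1: the first layer.} We begin with the usual symmetrization. Let $\phi$ range
over the maps $P\mapsto g(P(f))$ with $f\in\F$ and $g\in\G$. Take an independent copy
$(\tilde P_i')$ of the sample, take $\xi$ independent of both, and put
$\eta_i=\operatorname{sign}(\xi_i)$. Then
\[
\E\,\dlip(\Qn,\Q)
\le\frac1n\E\sup_\phi\sum_i\eta_i\big(\phi(\tilde P_i)-\phi(\tilde P_i')\big)
\le\frac2n\E\sup_\phi\sum_i\eta_i\phi(\tilde P_i)
\le\frac{\sqrt{2\pi}}n\E\sup_\phi\sum_i\xi_i\phi(\tilde P_i).
\]
The first inequality uses \eqref{eq:dual}, Jensen's inequality and the exchangeability of
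$\tilde P_i$ and $\tilde P'_i$. The last uses Jensen's inequality and
$\E(\xi_i\mid\eta_i)=\sqrt{2/\pi}\,\eta_i$. Conditionally on the sample, apply
Lemma~\ref{lem:sort} to $T=\{(\tilde P_i(f))_{i\le n}:f\in\F\}$. We obtain
\[
\E\,\dlip(\Qn,\Q)\le\sqrt{2\pi}\Big(\E\sup_{f\in\F}\tilde\sigma(f)+\frac2{\sqrt n}\Big),
\qquad\tilde\sigma=\frac1n\sum_i\xi_i\tilde P_i.
\]
Here $\E|\tilde\sigma|(\X)\le\E|\xi_1|\le1$ and
$\E|\tilde\sigma(e_k)|^2=n^{-2}\sum_i\E|\tilde P_i(e_k)|^2\le1/n$. So
Lemma~\ref{lem:fourier} gives \eqref{eq:one}.

\emph{Step 2: the second layer.} The estimator $\Qnm$ is the empirical measure of $n$
independent draws from $\Q_m=\mathcal{L}(\tilde P_{1,(m)})$. Thus \eqref{eq:one}, applied
to $\Q_m$, gives $\E\,\dlip(\Qnm,\Q_m)\le C_d\,r_d(n)$. Moreover,
\[
\dlip(\Q_m,\Q)\le\sup_{f\in\F}\E\big|\tilde P_{1,(m)}(f)-\tilde P_1(f)\big|
\le\frac1{2\sqrt m},
\]
because, given $\tilde P_1$, the variable $\tilde P_{1,(m)}(f)$ has mean $\tilde P_1(f)$
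and variance at most $1/(4m)$. The triangle inequality yields \eqref{eq:two}. \qed

\medskip
\emph{Remark.} The weaker bound \eqref{eq:CL} also holds if the inner samples are
dependent across $i$. Indeed,
$\dlip(\Qnm,\Qn)\le\frac1n\sum_i\W(\tilde P_{i,(m)},\tilde P_i)$, and each term has mean
at most $C_d\,r_d(m)$ by Lemma~\ref{lem:fourier} applied to $\tilde P_{i,(m)}-\tilde P_i$.

\subsection*{Proof of Theorem~\ref{th:wow}: the upper bound}

We use one level of the partition argument of \citet{Dudley}. Assume $\diam(\X)=1$ and,
after a translation, $\X\subset[0,1]^d$. Partition $[0,1]^d$ into $N=q^d$ cubes
$A_1,\dots,A_N$ of side $1/q$. List them in back-and-forth order, so that their centers
satisfy $|z_j-z_{j+1}|=1/q$. Put $F_j(P)=P(A_1\cup\dots\cup A_j)$, and group the
probabilities $P$ into classes according to the sequence $(\lfloor NF_j(P)\rfloor)_{j<N}$.
This sequence is nondecreasing with values in $\{0,\dots,N\}$, so there are at most
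$\binom{2N-1}{N}\le4^N$ classes.

Let $P,P'$ be in the same class and let $f$ be $1$-Lipschitz on $\R^d$. Moving mass to the
centers and summing by parts,
\[
P(f)-P'(f)\le\frac{\sqrt d}q
+\sum_{j<N}\big(F_j(P)-F_j(P')\big)\big(f(z_j)-f(z_{j+1})\big)\le\frac{\sqrt d+1}q.
\]
So each class $L$ has $\W$-diameter at most $(\sqrt d+1)/q$. Couple $\Qn$ and $\Q$ by
matching as much mass as possible within classes, and use $\W\le1$ for the rest. Since
$\E|\Qn(L)-\Q(L)|\le\sqrt{\Q(L)/n}$, we get
\[
\E\,\W_\W(\Qn,\Q)\le\frac{\sqrt d+1}q+\sum_L\sqrt{\frac{\Q(L)}n}
\le\frac{\sqrt d+1}q+\frac{2^N}{\sqrt n}.
\]
The choice $q=\lfloor(\frac14\log_2n)^{1/d}\rfloor\ge1$ gives $2^N\le n^{1/4}$ and proves
(a). \qed

\subsection*{Proof of Theorem~\ref{th:wow}: the lower bounds}

We keep the finite-dimensional projection of \citet{CL} and the volume argument of
\citet{Dudley}. No theorem on the laws of Dirichlet means is needed.

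\emph{Step 1: a volume bound.} Let $x_0,\dots,x_N\in\X$ be at mutual distance at least
$2\rho>0$. Put $f_j(x)=(\rho-|x-x_j|)_+$ and $\iota(P)=(P(f_1),\dots,P(f_N))$. The open
balls $\{f_j>0\}$ are disjoint, so every sum $\sum_j\pm f_j$ is $1$-Lipschitz on $\R^d$.
Therefore $\|\iota(P)-\iota(P')\|_1\le\W(P,P')$.

Let $\tilde P\sim\Q$, and suppose that $Y=\iota(\tilde P)$ has a density $p$ on $\R^N$.
Choose $M>0$ with $\Pr(p(Y)>M)\le1/4$, and define $\epsilon$ by
$nM(2\epsilon)^N/N!=1/4$. An $\ell^1$ ball of radius $\epsilon$ has volume
$(2\epsilon)^N/N!$, so $Y$ avoids any $n$ given such balls with probability at least
$1/2$. Centering them at the images of the atoms of $\Qn$ shows that, for every sample,
\begin{equation}\label{eq:volume}
\W_\W(\Qn,\Q)\ge\frac\epsilon2=\frac14\Big(\frac{N!}{4Mn}\Big)^{1/N}.
\end{equation}

\emph{Step 2: proof of (b).} Take $N\ge1/\gamma$, distinct points $x_0,\dots,x_N$ in the
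support of $P_0$, and $\rho$ small enough. Let $A_j=\{f_j>0\}\cap\X$ for $j\ge1$, and let
$A_0$ be the rest of $\X$. Each $A_j$ contains a neighborhood of $x_j$ in $\X$, so
$P_0(A_j)>0$. Now $Y_j=\tilde P(A_j)\,\tilde P(f_j\mid A_j)$ for $j=1,\dots,N$. The first
factors have a joint density on $\R^N$, and the second factors are positive and
independent of the first. So $Y$ is absolutely continuous conditionally on the second
factors, and hence unconditionally. As $M$ does not depend on $n$, \eqref{eq:volume}
gives (b).

\emph{Step 3: proof of (c).} Take $N=\lceil\log_2(4n)\rceil$, $q=\lceil N^{1/d}\rceil$,
$\rho=1/(2q)$, and distinct points $x_0,\dots,x_N$ of the grid $\{0,1/q,\dots,1\}^d$. Let
$\Q$ be the law of $\sum_{j=0}^Nw_j\delta_{x_j}$, with $w$ uniform on the simplex. Then
$Y=\rho(w_1,\dots,w_N)$ has a density bounded by $M=N!/\rho^N$. The right side of
\eqref{eq:volume} equals $\frac\rho4(4n)^{-1/N}\ge1/(16q)\ge c_d(\log n)^{-1/d}$. \qed

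\end{document}
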